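# Covariance regression without sparsity: positivity determines the minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear covariance regression lets a $p\times p$ covariance matrix depend on $q$ subject-level covariates, and is used to map genetic variants that alter gene co-expression. Its high-dimensional theory assumes that few coefficients are nonzero, and treats positive definiteness as a side constraint. We show that positivity on the covariate cube can replace sparsity, and we determine the resulting minimax rates up to constants for all $n$, $p$ and $q\le e^p$. Once $q$ is large, the rates do not depend on it. The squared spectral-norm risk is $\sqrt{p^2/n}$ for independent covariates. Its worst-case value is $\sqrt{p^3/n}$, which already occurs for pairwise independent covariates. In normalized Frobenius norm the risk is $\sqrt{p^2/n}$ for every well-conditioned design. It falls to $\sqrt{p/n}$ under the stronger positivity condition of Kim and Zhang, and a semidefinite program attains this rate. The sharp spectral rate rests on a new logarithm-free inequality for Gaussian matrix series. We also give finite-sample simultaneous confidence intervals for all coefficients, again without sparsity.

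## 1 Introduction

Dependence among variables often differs from one subject to another. In genetics, the covariance matrix of gene expressions may change with genotype, and a variant with such an effect is called a co-expression quantitative trait locus (QTL). These studies can have many more variants than subjects. It is therefore important to know when a subject's covariance matrix can be learned, and what must be assumed to learn it.

Linear covariance structures go back to Anderson (1973). Chiu et al. (1996) and Pourahmadi (1999) regressed transforms of the covariance matrix on covariates, and Hoff and Niu (2012) used a quadratic model. Zou et al. (2017) and Bak and Park (2025) expanded one covariance matrix in known basis matrices. Our starting point is Kim and Zhang (2024), who studied
$$\Sigma(x)=B_0+x_1B_1+\cdots+x_qB_q$$
with both $p$ and $q$ large. Their estimation bounds allow at most a multiple of $\sqrt{n/\log(pq)}$ nonzero coefficients, and their confidence intervals allow $o\{\sqrt n/\log(pq)\}$. They obtain positivity by shrinking an unconstrained fit. Kim and Zhang (2026) avoid this step through a Cholesky parameterization, but also assume sparsity.

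Shape constraints are known to regularize some other problems, including nonnegative least squares (Meinshausen, 2013; Slawski and Hein, 2013), semidefinite trace regression (Slawski et al., 2015) and covariance estimation with nonnegative partial correlations (Soloff et al., 2020). For $p=1$, positivity of $\Sigma(x)$ on $[-1,1]^q$ confines the coefficients to an $\ell_1$ ball, for which minimax rates are known (Tsybakov, 2003; Raskutti et al., 2011). For matrices, the constraint defines the matrix cube problem of Ben-Tal and Nemirovski (2002). To our knowledge, the minimax rates over this set have not been determined.

We determine them here, allowing every entry of every $B_l$ to be nonzero. For $q\le e^p$, the risk is always of order
$$\min\{1,\ p\min(q,q^*)/n\}.$$
This is the rate of an ordinary covariance regression on at most $q^*$ covariates. Table 1 gives the effective number $q^*$.

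| Positivity condition | Squared loss | Covariates | $q^*$ | $pq^*/n$ |
|---|---|---|---|---|
| Kim and Zhang's | normalized Frobenius | well-conditioned | $\sqrt{n/p}$ | $\sqrt{p/n}$ |
| exact | normalized Frobenius | well-conditioned | $\sqrt n$ | $\sqrt{p^2/n}$ |
| exact | spectral | well-conditioned and sub-Gaussian | $\sqrt n$ | $\sqrt{p^2/n}$ |
| exact | spectral | worst case | $\sqrt{np}$ | $\sqrt{p^3/n}$ |

*Table 1: The minimax rates of Theorem 1.*

By the first row, under Kim and Zhang's own positivity condition, $n\gg p$ observations suffice with no sparsity. This is the same requirement as for a single covariance matrix. The last two rows show that the spectral rate is not determined by the covariance matrix of the covariates. Two designs with identity covariance can need $p^2$ and $p^3$ observations, respectively.

Section 2 describes the model and the consequences of positivity. Section 3 constructs the estimators, Section 4 states the rates and the inference procedure, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials that follow the references.

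## 2 Covariance Regression Models

Let $[q]=\{1,\ldots,q\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the spectral, Frobenius, nuclear and entrywise maximum norms. For symmetric $A$, put $|A|=(A^2)^{1/2}$. The map $S_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$ is soft thresholding, and $[y]_T$ is $y$ clipped to $[-T,T]$.

We set $x_0=1$. For a tuple $A=(A_0,\ldots,A_q)$ of symmetric $p\times p$ matrices, write $A(x)=\sum_{l=0}^qx_lA_l$ and
$$\|A\|_\square=\max_{s\in\{\pm1\}^{q+1}}\Big\|\sum_l s_lA_l\Big\|=\max_{\|u\|_2=1}\sum_l|u^\top A_lu|.$$
By convexity,
$$\Big\|\sum_l c_lA_l\Big\|\le\|c\|_\infty\|A\|_\square\qquad\text{for all }c\in\mathbb R^{q+1}.\tag{1}$$

We observe $(x_i,z_i)\in[-1,1]^q\times\mathbb R^p$, $i\in[n]$. Following Kim and Zhang (2024), we take the conditional mean of the response as known and subtracted, so that
$$\mathbb E(z\mid x)=0,\qquad \operatorname{Cov}(z\mid x)=\Sigma(x)=B^*(x).\tag{2}$$
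The model describes a covariance matrix at every point of the cube exactly when $B^*(x)\succeq0$ there. After fixing the scale, the parameter set is
$$\mathcal V=\{B:\ B(x)\succeq0\text{ for all }x\in[-1,1]^q,\ \ B_0\preceq I\}.$$
Kim and Zhang's Assumption 2 is the sufficient condition $\sum_{l\ge1}|B_l|\prec B_0$. We write
$$\mathcal V_0=\Big\{B:\ \sum_{l\ge1}|B_l|\preceq B_0\preceq I\Big\}.$$

Membership in $\mathcal V$ is NP-hard to decide (Nemirovski, 1993), so we also use two sets described by linear matrix inequalities. The first is the relaxation of Ben-Tal and Nemirovski (2002),
$$\mathcal V_{\rm in}=\Big\{B:\ \text{there are }Y_l\succeq\pm B_l,\ l\in[q],\text{ with }\sum_{l\ge1}Y_l\preceq B_0\preceq I\Big\}.$$
The second, $\mathcal V_{\rm out}$, consists of those $B$ for which there are numbers $w_l$ and matrices $Y_l$, $0\le l\le q$, with
$$\begin{pmatrix}Y_l&B_l\\B_l&w_lI\end{pmatrix}\succeq0,\qquad\sum_lw_l\le1,\qquad\sum_lY_l\preceq16pI.$$

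**Lemma 1.** *Sums below run over $0\le l\le q$.*

1. *For every tuple $A$ and every matrix $R$ with $p$ rows, $\sum_l\|A_lR\|_F\le(\pi/2)\sqrt p\,\|A\|_\square\|R\|_F$.*
2. *If $B\in\mathcal V$, then $\|B\|_\square\le2$, $\sum_l\|B_l\|_F\le4p$ and $\sum_l\|B_l\|_*\le4p^{3/2}$.*
3. *We have $\mathcal V_0\subset\mathcal V_{\rm in}\subset\mathcal V\subset\mathcal V_{\rm out}$. On $\mathcal V_{\rm in}$, $\sum_l\|B_l\|_*\le2p$. On $\mathcal V_{\rm out}$, $\sum_l\|B_lu\|_2\le4\sqrt p$ for all unit vectors $u$.*

None of these bounds involves $q$. Part 1 uses the Gaussian averaging familiar from the matrix cube theorem.

## 3 Estimation

Throughout,
$$d=p+\log(q+1),\qquad\tau=\sqrt{d/n},$$
and all minimizers and eigenvectors are chosen measurably.

**Moment estimator.** For a compact set $\mathcal C$, let $\widehat B$ solve
$$\min_{B\in\mathcal C}\ \max_{0\le l\le q}\Big\|\frac1n\sum_ix_{il}\{z_iz_i^\top-B(x_i)\}\Big\|.\tag{3}$$
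This is a constrained version of the Dantzig selector (Candès and Tao, 2007), with no tuning parameter. For $\mathcal C=\mathcal V_{\rm in}$ it is a semidefinite program, and its solution is positive semidefinite on the whole cube.

**Balancing and projection.** Let $X=(x_{il})$ be the $n\times(q+1)$ design matrix, and let $e_0,\ldots,e_q$ be the standard basis of $\mathbb R^{q+1}$. With $K$ as in Assumption 1 below and $t>0$, put
$$\nu_t(a)=K^2\big(6\sqrt t\,\|a\|_2+2t\|a\|_\infty\big),\qquad r_l=\min_{a\in\mathbb R^n}\big\{2\|X^\top a-e_l\|_\infty+\nu_t(a)\big\}.\tag{4}$$
Let $a_l$ attain this minimum, and set $\widetilde B_l=\sum_ia_{li}z_iz_i^\top$. The weights are of the kind used by Javanmard and Montanari (2014), but no initial sparse fit is needed. The *projection estimator* takes $t=d$ and solves
$$\min_{B\in\mathcal C}\ \max_{0\le l\le q}\|B_l-\widetilde B_l\|.\tag{5}$$
For $\mathcal C=\mathcal V_{\rm out}$ this is again a semidefinite program.

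**Subset aggregation.** Fix $S\subset[q]$, a training sample of size $n_1$ and a point $x$. Append $x$ to the design as row $n_1+1$. Let $H$ be the orthogonal projector onto the span of the columns indexed by $\{0\}\cup S$, and let $h=H_{n_1+1,n_1+1}$. Define
$$f_S(x)=\Pi\Big(\sum_{i\le n_1}[H_{n_1+1,i}]_{\sqrt{h/p}}\ z_iz_i^\top\Big),\tag{6}$$
where $\Pi$ clips eigenvalues to $[0,2]$. This is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), without a ridge term and with truncated weights. We select $S$ by pairwise tests, in the manner of Birgé (2006) and Baraud (2011).

**Algorithm 1**

- **Step 1.** Put $k=\lceil p/\tau\rceil$. From the first $n_1=\lceil n/2\rceil$ observations, form $f_S$ for every $|S|\le k$.
- **Step 2.** For two candidates $f,f'$, let $\gamma(x)$ be an eigenvalue of $f(x)-f'(x)$ of largest modulus, with unit eigenvector $u(x)$. For the reversed pair use $-\gamma(x)$ and the same $u(x)$. Let $\Gamma(f,f')$ be the average, over the remaining observations, of
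$$\gamma(x_i)\,u(x_i)^\top\Big\{\frac{f(x_i)+f'(x_i)}2-z_iz_i^\top\Big\}u(x_i).$$
- **Step 3.** Return a candidate $f$ minimizing $\max_{f'}\Gamma(f,f')$.

## 4 Theoretical Properties

We first give the minimax rates and the matrix inequality behind them, and then turn to inference.

### 4.1 Convergence rate

**Assumption 1.** *The observations are i.i.d., $x_i\sim P$, and (2) holds with $B^*\in\mathcal V$. For a constant $K\ge\sqrt2$, $\mathbb E\{\exp(v^\top z)\mid x\}\le\exp(K^2\|v\|_2^2/2)$ for all $v$.*

**Assumption 2.** *$\mathbb Ex=0$ and $\lambda_{\min}(\mathbb Exx^\top)\ge1/\phi$.*

**Assumption 3.** *$\mathbb E\exp(a^\top x)\le\exp(\kappa^2\|a\|_2^2/2)$ for all $a\in\mathbb R^q$.*

Assumption 1 covers all Gaussian responses with $B^*\in\mathcal V$. It asks for joint sub-Gaussianity, whereas Kim and Zhang use an entrywise tail condition. Assumption 2 is their design condition. Assumption 3 holds with $\kappa=1$ for independent centered covariates, and with $\kappa=\sqrt b$ for independent centered blocks of size at most $b$. Constants in $\lesssim$ and $\asymp$ depend only on $K$, and on $\phi$ and $\kappa$ where those are assumed.

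For a new point $x\sim P$, define
$$R_F(\widehat\Sigma)=p^{-1}\mathbb E\|\widehat\Sigma(x)-\Sigma(x)\|_F^2,\qquad R_{\rm sp}(\widehat\Sigma)=\mathbb E\|\widehat\Sigma(x)-\Sigma(x)\|^2,$$
so that $R_F\le R_{\rm sp}$. Let $\mathcal R_F(\mathcal C,P)$ and $\mathcal R_{\rm sp}(\mathcal C,P)$ be the minimax risks over all response laws satisfying Assumption 1 with $B^*\in\mathcal C$. Put
$$\psi(q^*)=\min\{1,\ p\min(q,q^*)/n\}.$$

**Theorem 1.** *Let $n,p\ge1$ and $1\le q\le e^p$.*

1. *For every $P$ satisfying Assumption 2,*
$$\mathcal R_F(\mathcal V_0,P)\asymp\psi\big(\sqrt{n/p}\big),\qquad\mathcal R_F(\mathcal V,P)\asymp\psi(\sqrt n).$$
*The upper bounds hold for every $P$.*
2. *For every $P$ satisfying Assumptions 2 and 3,*
$$\mathcal R_{\rm sp}(\mathcal V,P)\asymp\psi(\sqrt n).$$
3. *For every $P$, $\mathcal R_{\rm sp}(\mathcal V,P)\lesssim\psi(\sqrt{np})$. There is a law $P_q$ of $q$ pairwise independent uniform signs such that*
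$$\mathcal R_{\rm sp}(\mathcal V,P_q)\asymp\psi(\sqrt{np}).$$

*The lower bounds hold for Gaussian responses and known $P$. The upper bounds require no knowledge of $P$.*

Suppose that $\sqrt{np}\le q\le e^p$. Then uniformly consistent estimation in spectral norm is possible for independent signs if and only if $n/p^2\to\infty$. For $P_q$ it is possible if and only if $n/p^3\to\infty$. Part 1 also shows that Kim and Zhang's sufficient condition is a substantial restriction of the model, since it lowers the sample complexity from $p^2$ to $p$.

The upper bounds come from the next result, which has no restriction on $q$.

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *For every $P$, the moment estimator over $\mathcal V$ has $R_F\lesssim\sqrt p\,\tau$. If $B^*\in\mathcal V_{\rm in}$, the moment estimator over $\mathcal V_{\rm in}$ has $R_F\lesssim\tau$.*
2. *Under Assumptions 2 and 3, the projection estimator over $\mathcal V$ has $R_{\rm sp}\lesssim\sqrt p\,\tau$. Over $\mathcal V_{\rm out}$ it has $R_F\lesssim\sqrt p\,\tau$ and $R_{\rm sp}\lesssim\sqrt p\,\tau\log(2p)$.*
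3. *For every $P$, the estimator $f_{[q]}$ based on the full sample has $R_{\rm sp}\lesssim pq/n$, and Algorithm 1 has $R_{\rm sp}\lesssim p\tau$.*

In part 2, the error is a tuple with bounded cube norm whose members are all small. We must show that a random combination of these members is small too. The noncommutative Khintchine inequality (Lust-Piquard, 1986; Tropp, 2012) does so with a loss of $\log p$. The following inequality has no such loss.

**Theorem 3.** *Let $A_1,\ldots,A_q$ be symmetric $p\times p$ matrices, and let $g_1,\ldots,g_q$ be independent standard normal variables. For a universal constant $C$,*
$$\Big(\mathbb E\Big\|\sum_lg_lA_l\Big\|\Big)^2\le C\sqrt p\ \max_l\|A_l\|\ \max_{s\in\{\pm1\}^q}\Big\|\sum_ls_lA_l\Big\|.$$

The factor $\sqrt p$ is optimal. For $p$ typical symmetric sign matrices, the left side has order $p^2$, while the two maxima have orders $\sqrt p$ and $p$.

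Bandeira et al. (2023) remove the Khintchine logarithm when the covariance of the entries of the series has small operator norm. Theorem 3 has no such hypothesis. Its proof writes $u^\top A_lu$ as a telescoping sum of expectations of thresholded sample means, and bounds each increment on a symmetric tensor power of $\mathbb R^p$. Passing to many copies of a vector is a device from quantum information (Harrow, 2013). Related quantum arguments were applied to matrix discrepancy by Hopkins et al. (2022).

### 4.2 Statistical inference via balancing

Detecting a co-expression QTL amounts to finding a nonzero entry of some $B_l^*$. Armstrong, Kolesár and Kwon (2020) construct bias-aware intervals in linear regression from a bound on the nuisance coefficients, which the analyst must supply. Here positivity supplies that bound.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and take $t=\log\{p(p+1)(q+1)/\alpha\}$ in (4).*

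1. *Under Assumption 1, conditionally on any design $X$, with probability at least $1-\alpha$,*
$$|\widetilde B_{l,jj'}-B^*_{l,jj'}|\le r_l\qquad\text{for all }l,j,j'.\tag{7}$$
*For this part, $B_0^*\preceq I$ may be weakened to $\max_jB^*_{0,jj}\le1$, and sub-Gaussianity is needed only for each coordinate of $z$.*
2. *Under Assumption 2, $\mathbb E\max_lr_l\lesssim\sqrt{t/n}$.*
3. *Under Assumptions 1 and 2, the choice $t=d$ instead gives $\mathbb E\max_l\|\widetilde B_l-B^*_l\|\lesssim\tau$.*

The intervals (7) thus have the order of length of Bonferroni intervals, and they remain informative when both $p$ and $q$ far exceed $n$. In that regime the next result needs sparsity of the network only. Any number of covariates may act on each edge.

**Corollary 1.** *Let $p\bar s$ be the number of ordered pairs $(j,j')$ for which $\Sigma_{jj'}(\cdot)$ is not identically zero on the cube. Put $\widehat B_{l,jj'}=S_{r_l}(\widetilde B_{l,jj'})$. On the event (7), every selected effect is nonzero and has the correct sign, every effect exceeding $2r_l$ in modulus is selected, and*
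$$p^{-1}\sum_l\|\widehat B_l-B_l^*\|_F^2\le4\bar s\max_lr_l.$$

## 5 Discussion

The results depend on positivity over the whole cube, which Kim and Zhang also require. Positivity on the support of $P$ is not enough. If the cube constraint is dropped from the last construction of Section S5, one can take $m\asymp q$ there, and the spectral risk is at least of order $\min(1,pq/n)$. Our lower bounds also show when further structure is necessary: with many covariates and $n\lesssim p$, even $\mathcal V_0$ is too large for consistent estimation.

Three questions remain open. First, we do not know whether the sharp spectral rates can be attained in polynomial time. Our semidefinite program loses a factor $\log(2p)$ for sub-Gaussian designs, and Algorithm 1 searches over subsets. Second, we have not determined the spectral rate over $\mathcal V_0$. Third, we do not claim that Theorem 2 is sharp when $\log q\gg p$. For practical use, it would also be valuable to allow an estimated mean and to reduce the conservative constants in (4).

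## Supplementary Materials

We write $\xi_i=z_iz_i^\top-\Sigma(x_i)$, $\bar x=(x_0,\ldots,x_q)^\top$, $\Theta=\mathbb E\bar x\bar x^\top$ and $\widehat\Theta=X^\top X/n$. The symbol $\mathbb E_x$ averages over a new point only. We use the following standard results.

**(F1)** The unit sphere of $\mathbb R^p$ has a subset $\mathcal N$ of size at most $9^p$ such that $\|A\|\le2\max_{u\in\mathcal N}|u^\top Au|$ for all symmetric $A$. An $m\times p$ matrix of independent uniform signs has norm at most $C(\sqrt m+\sqrt p+\sqrt t)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Section 4.4).

**(F2)** If $U_i$ are independent and $\sum_i\mathbb E|U_i|^r\le r!\,vb^{r-2}/2$ for all integers $r\ge2$, then $|\sum_i(U_i-\mathbb EU_i)|\le\sqrt{2vt}+bt$ with probability at least $1-2e^{-t}$ (Boucheron et al., 2013, Theorem 2.10). In particular, consider $N$ averages, each of $n$ i.i.d. variables bounded by $b$ with second moment at most $v$. Their largest deviation from the mean has expectation at most $C\{\sqrt{v\log(2N)/n}+b\log(2N)/n\}$.

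**(F3)** For independent random symmetric matrices $Z_l$, $\mathbb E\operatorname{tr}\exp(\sum_lZ_l)\le\operatorname{tr}\exp(\sum_l\log\mathbb Ee^{Z_l})$ (Tropp, 2012, Lemma 3.4).

**(F4)** Under Assumption 3, for every bounded symmetric $T\subset\mathbb R^q$ and standard normal $g$,
$$\mathbb E\sup_{a\in T}(a^\top x)^2\le C\kappa^2\Big(\mathbb E\sup_{a\in T}a^\top g\Big)^2.$$
This is Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

### S1 Proof of Lemma 1

*Part 1.* Choosing signs gives $\sum_l|u^\top A_lv|\le\|A\|_\square\|u\|_2\|v\|_2$ for all $u,v$. Let $g,g'$ be independent standard normal vectors. If $D$ has singular values $\sigma_j$, Jensen's inequality gives
$$\mathbb E\|Dg'\|_2=\mathbb E\|(\sigma_j|g'_j|)_j\|_2\ge\sqrt{2/\pi}\,\|D\|_F.$$
Hence $\mathbb E|g^\top Dg'|\ge(2/\pi)\|D\|_F$. Taking $D=A_lR$ and summing,
$$\frac2\pi\sum_l\|A_lR\|_F\le\|A\|_\square\,\mathbb E\|g\|_2\,\mathbb E\|Rg'\|_2\le\|A\|_\square\sqrt p\,\|R\|_F.$$

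*Part 2.* Minimizing $u^\top B(x)u$ over the cube gives $\sum_{l\ge1}|u^\top B_lu|\le u^\top B_0u\le1$ for unit $u$. Thus $\|B\|_\square\le2$. Now apply part 1 with $R=I$, and use $\|\cdot\|_*\le\sqrt p\|\cdot\|_F$.

*Part 3.* The choice $Y_l=|B_l|$ shows that $\mathcal V_0\subset\mathcal V_{\rm in}$. On $\mathcal V_{\rm in}$ we have $B(x)\succeq B_0-\sum_lY_l\succeq0$. Evaluating $Y_l\succeq\pm B_l$ in an eigenbasis of $B_l$ gives $\|B_l\|_*\le\operatorname{tr}Y_l$, and hence $\sum_{l\ge0}\|B_l\|_*\le2p$.

Let $B\in\mathcal V$. Let $w$ range over strictly positive probability vectors, and $\rho$ over positive semidefinite matrices of trace one. By Sion's minimax theorem and part 1,
$$\inf_w\Big\|\sum_l\frac{B_l^2}{w_l}\Big\|=\max_\rho\inf_w\sum_l\frac{\operatorname{tr}(\rho B_l^2)}{w_l}=\max_\rho\Big(\sum_l\|B_l\rho^{1/2}\|_F\Big)^2\le\pi^2p<16p.$$
So $Y_l=B_l^2/w_l$, for a suitable $w$, certifies that $B\in\mathcal V_{\rm out}$. Finally, on $\mathcal V_{\rm out}$ we have $B_l^2\preceq w_lY_l$. Cauchy–Schwarz then gives $\sum_l\|B_lu\|_2\le\sum_l(w_l\,u^\top Y_lu)^{1/2}\le4\sqrt p$. ∎

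### S2 Proof of Theorem 3

We need a form of the Khintchine inequality in which the variance is evaluated only on a chosen set of vectors.

**Lemma S1.** *For symmetric $D\times D$ matrices $F_l$ and any nonempty set $\mathcal U$ of unit vectors,*
$$\mathbb E\sup_{v\in\mathcal U}\sum_lg_l\,v^\top F_lv\le\Big\{2\log D\cdot\sup_{v\in\mathcal U}\sum_l\|F_lv\|_2^2\Big\}^{1/2}.$$

*Proof.* For $\theta>0$, the matrix $Z_l=\theta g_lF_l-\theta^2F_l^2/2$ satisfies $\mathbb Ee^{Z_l}=I$. By (F3) and Jensen's inequality, $\mathbb E\lambda_{\max}(\sum_lZ_l)\le\log D$. The left side of the lemma is therefore at most
$$\frac{\log D}\theta+\frac\theta2\sup_{v\in\mathcal U}\sum_l\|F_lv\|_2^2.$$
Optimize over $\theta$. ∎

Replacing $A_l$ by $A_l\oplus(-A_l)$ doubles $p$ and preserves both maxima in the theorem. It therefore suffices to bound $\mathbb E\lambda_{\max}(\sum_lg_lA_l)$. Rescale so that $\max_l\|A_l\|=1$, and let $M=\max_s\|\sum_ls_lA_l\|$. For unit $u$, put $\mu_l=u^\top A_lu$. By Lemma 1,
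$$\sum_l|\mu_l|\le M,\qquad\sum_l\|A_lu\|_2^2\le\sum_l\|A_lu\|_2\le2M\sqrt p.\tag{S1}$$

*Step 1: tensor powers.* Write $A_l=\sum_j\beta_jv_jv_j^\top$ with orthonormal $v_j$. Let $U_1,U_2,\ldots$ be i.i.d., with law $\sum_j(u^\top v_j)^2\delta_{\beta_j}$, and denote their expectation by $\mathbb E_{l,u}$. These variables lie in $[-1,1]$, and have mean $\mu_l$ and second moment $\|A_lu\|_2^2$.

We claim that for $k\le p$ and every function $\varphi:\mathbb R^k\to\mathbb R$,
$$\mathbb E\sup_u\sum_lg_l\,\mathbb E_{l,u}\varphi\le\Big\{2k\log(2ep/k)\,\sup_u\sum_l\mathbb E_{l,u}\varphi^2\Big\}^{1/2},\tag{S2}$$
where $\varphi$ stands for $\varphi(U_1,\ldots,U_k)$. To see this, define on $(\mathbb R^p)^{\otimes k}$ the symmetric operator
$$\Phi_l=\sum_{j_1,\ldots,j_k}\varphi(\beta_{j_1},\ldots,\beta_{j_k})\ v_{j_1}v_{j_1}^\top\otimes\cdots\otimes v_{j_k}v_{j_k}^\top.$$
It satisfies $\langle u^{\otimes k},\Phi_lu^{\otimes k}\rangle=\mathbb E_{l,u}\varphi$ and $\|\Phi_lu^{\otimes k}\|_2^2=\mathbb E_{l,u}\varphi^2$.

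All the vectors $u^{\otimes k}$ lie in the symmetric subspace, whose dimension is $\binom{p+k-1}k\le(2ep/k)^k$. Let $F_l$ be the compression of $\Phi_l$ to this subspace. Compression preserves the first quantity and cannot increase the second. Lemma S1 with $\mathcal U=\{u^{\otimes k}\}$ now gives (S2).

*Step 2: thresholded means.* Let $2^J\le p<2^{J+1}$ and $k_j=2^j$. Put $\lambda_j=p^{1/6}k_j^{-2/3}$ for $0\le j<J$, and $\lambda_J=0$. Define
$$\eta_{-1}=0,\qquad\eta_j=S_{\lambda_j}\Big(\frac1{k_j}\sum_{i\le k_j}U_i\Big),\qquad\delta_j=\sup_u\sum_l\mathbb E_{l,u}(\eta_j-\mu_l)^2.$$
We show that
$$\delta_{-1}\le M,\qquad\delta_j\le6Mp^{1/6}k_j^{-2/3}\quad(0\le j\le J).\tag{S3}$$
The first bound follows from (S1) and $|\mu_l|\le1$. For $j=J$, (S1) gives $\delta_J\le2M\sqrt p/k_J$, and this suffices because $p<2k_J$.

Now let $j<J$, and abbreviate $k=k_j$ and $\lambda=\lambda_j$. If $|\zeta|\le\lambda$, then $S_\lambda(\mu+\zeta)$ lies between $0$ and $\mu$, and within $2\lambda$ of $\mu$. Since $S_\lambda$ is 1-Lipschitz, for every $\zeta$,
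$$|S_\lambda(\mu+\zeta)-\mu|\le\min(|\mu|,2\lambda)+(|\zeta|-\lambda)_+.$$
Using $(|\zeta|-\lambda)_+\le\zeta^2/(4\lambda)$, we obtain
$$|S_\lambda(\mu+\zeta)-\mu|^2\le4\lambda|\mu|+\frac{\zeta^4}{8\lambda^2}.$$
Take $\zeta=k^{-1}\sum_{i\le k}(U_i-\mu_l)$. Each summand is bounded by 2 and has variance at most $\|A_lu\|_2^2\le1$. Hence
$$\mathbb E_{l,u}\zeta^4\le k^{-4}(4k+3k^2)\|A_lu\|_2^2\le7\|A_lu\|_2^2/k^2.$$
Summing over $l$ with (S1) gives $\delta_j\le4\lambda M+2M\sqrt p/(k\lambda)^2$. This proves (S3).

*Step 3: telescoping.* Because $\lambda_J=0$,
$$\mu_l=\mathbb E_{l,u}\eta_J=\sum_{j=0}^J\mathbb E_{l,u}(\eta_j-\eta_{j-1}).$$
The $j$th increment is a function of $U_1,\ldots,U_{k_j}$, and by (S3),
$$\sup_u\sum_l\mathbb E_{l,u}(\eta_j-\eta_{j-1})^2\le2\delta_j+2\delta_{j-1}\le32Mp^{1/6}k_j^{-2/3}.$$
Applying (S2) to each increment,
$$\mathbb E\lambda_{\max}\Big(\sum_lg_lA_l\Big)\le8\sqrt M\,p^{1/4}\sum_{j=0}^J\Big(\frac{k_j}p\Big)^{1/6}\sqrt{\log\frac{2ep}{k_j}}.$$
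The last sum is at most $\sum_{i\ge0}2^{-i/6}\sqrt{\log(2^{i+2}e)}$, a universal constant. ∎

### S3 Proofs of Theorem 4 and Corollary 1

**Lemma S2.** *Suppose Assumption 1 holds, and let all weights depend only on the covariates. Conditionally on the covariates, for unit vectors $u,v$ and $t>0$,*
$$\mathbb P\Big\{\Big|\sum_ia_iu^\top\xi_iv\Big|>\nu_t(a)\Big\}\le2e^{-t}.\tag{S4}$$
*For $N$ weight vectors $a_1,\ldots,a_N$, again conditionally,*
$$\Big(\mathbb E\max_j\Big\|\sum_ia_{ji}\xi_i\Big\|^2\Big)^{1/2}\le C\max_j\nu_{p+\log N}(a_j).\tag{S5}$$

*Proof.* Integrating the sub-Gaussian tail gives $\mathbb E\{(u^\top z)^{2r}\mid x\}\le2\,r!(2K^2)^r$. By Cauchy–Schwarz, the same bound holds for the $r$th absolute moment of $(u^\top z)(v^\top z)$. Then (F2), with variance parameter $16K^4\|a\|_2^2$ and $b=2K^2\|a\|_\infty$, gives (S4).

For (S5), let $t_0=p+\log N$ and $y\ge0$. Apply (S4) at $t=(3+y)t_0$ to all $j$ and all $u=v\in\mathcal N$. By (F1), the maximal norm is at most $2(3+y)\max_j\nu_{t_0}(a_j)$ with probability at least $1-2e^{-y}$. Integrate over $y$. ∎

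*Part 1 of Theorem 4.* We have
$$\widetilde B_l-B_l^*=\sum_{m=0}^q(X^\top a_l-e_l)_mB_m^*+\sum_ia_{li}\xi_i.\tag{S6}$$
On the cube, $B^*(x)$ and $B^*(-x)$ are positive semidefinite and sum to $2B_0^*$. So the diagonal entries of $B^*(x)$, and hence all its entries, have modulus at most 2. Maximizing over $x$ gives
$$\sum_{m=0}^q|B^*_{m,jj'}|\le2.\tag{S7}$$
Each entry of the first term in (S6) is thus at most $2\|X^\top a_l-e_l\|_\infty$ in modulus. Apply (S4) to the second term, with $u$ and $v$ coordinate vectors. A union bound over the $(q+1)p(p+1)/2$ coefficients proves (7).

*Part 2.* We prove the bound for every $t\ge\log(q+1)$ by exhibiting good weights. Assumption 2 implies $\Theta\succeq I/\phi$. The function $b_l(x)=e_l^\top\Theta^{-1}\bar x$ satisfies $\mathbb Eb_l^2\le\phi$ and $\mathbb E(b_lx_m)=\mathbf 1\{l=m\}$.

Let $T=\sqrt{\phi n/t}$ and $a'_{li}=n^{-1}[b_l(x_i)]_T$. Since $|y-[y]_T|\le y^2/T$, clipping changes each $\mathbb E(b_lx_m)$ by at most $\phi/T=\sqrt{\phi t/n}$. Apply (F2) to $[b_l]_T\,x_m$ with $(v,b)=(\phi,T)$, and to $[b_l]_T^2$ with $(v,b)=(\phi T^2,T^2)$. This yields
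$$\mathbb E\max_l\|X^\top a'_l-e_l\|_\infty\le C\sqrt{\phi t/n},\qquad\mathbb E\max_l\|a'_l\|_2^2\le C\phi/n.$$
Also $t\|a'_l\|_\infty\le\sqrt{\phi t/n}$. Substituting $a'_l$ in (4) gives $\mathbb E\max_lr_l\le CK^2\sqrt{\phi t/n}$.

*Part 3.* By (1) and Lemma 1, the first term of (S6) has spectral norm at most $2\|X^\top a_l-e_l\|_\infty$. Together with (S5), this gives
$$\mathbb E\big(\max_l\|\widetilde B_l-B_l^*\|\ \big|\ X\big)\le C\max_lr_l\qquad\text{when }t=d.$$
Now use the bound just proved. ∎

*Proof of Corollary 1.* On (7), $\widehat B_{l,jj'}$ lies between $0$ and $B^*_{l,jj'}$, and within $2r_l$ of the latter. This gives the selection statements, and bounds the squared error of each entry by $2r_l|B^*_{l,jj'}|$. Sum over $l$ using (S7), and then over the $p\bar s$ pairs. ∎

### S4 Proof of Theorem 2

In parts 1 and 2, write $\Delta=\widehat B-B^*$.

*Part 1.* Both $\widehat B$ and $B^*$ lie in $\mathcal V$. So $\|\Delta\|_\square\le4$ and the loss is at most 4, and we may assume $\tau\le1$.

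Let $Z=\max_l\|n^{-1}\sum_ix_{il}\xi_i\|$, the value of the objective (3) at $B^*$. By minimality, $\|\sum_m\widehat\Theta_{lm}\Delta_m\|\le2Z$ for every $l$. By (1),
$$\Big\|\sum_m\Theta_{lm}\Delta_m\Big\|\le2Z+4\|\widehat\Theta-\Theta\|_\infty.$$
Therefore
$$\mathbb E_x\|\Delta(x)\|_F^2=\sum_l\operatorname{tr}\Big(\Delta_l\sum_m\Theta_{lm}\Delta_m\Big)\le\big(2Z+4\|\widehat\Theta-\Theta\|_\infty\big)\sum_l\|\Delta_l\|_*.$$
By (S5) and (F2), the first factor has expectation $\lesssim\tau$. By Lemma 1, the second factor is at most $8p^{3/2}$ over $\mathcal V$, and at most $4p$ over $\mathcal V_{\rm in}$. Divide by $p$.

*Part 2.* Let $L=\max_l\|\Delta_l\|$. Since $B^*$ is feasible in (5), $L\le2\max_l\|\widetilde B_l-B_l^*\|$. Thus $\mathbb EL\lesssim\tau$ by Theorem 4. For either constraint set, Lemma 1 gives
$$\Big\|\sum_{l\ge0}\Delta_l^2\Big\|\le L\max_{\|u\|_2=1}\sum_{l\ge0}\|\Delta_lu\|_2\le8\sqrt p\,L.\tag{S8}$$
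Assumption 3 implies $\Theta\preceq\max(1,\kappa^2)I$. Hence
$$p^{-1}\mathbb E_x\|\Delta(x)\|_F^2\lesssim p^{-1}\operatorname{tr}\sum_l\Delta_l^2\le8\sqrt p\,L,$$
which proves the Frobenius bound.

For the spectral norm, apply (F4) with $T=\{\pm(u^\top\Delta_lu)_{l\in[q]}:\|u\|_2=1\}$. This gives
$$\mathbb E_x\|\Delta(x)\|^2\lesssim\|\Delta_0\|^2+\Big(\mathbb E_g\Big\|\sum_{l\ge1}g_l\Delta_l\Big\|\Big)^2.$$
The first term is at most $8\sqrt pL$ by (S8). Over $\mathcal V$ we have $\|\Delta\|_\square\le4$, so Theorem 3 bounds the second term by $C\sqrt pL$. Over $\mathcal V_{\rm out}$, apply Lemma S1 to $\Delta_l\oplus(-\Delta_l)$. With (S8), it bounds the second term by $16\sqrt pL\log(2p)$. Take expectations.

*Part 3.* We proceed in three steps.

*Step 1: a fixed subset.* We show that for every tuple $A$ supported on $\{0\}\cup S$,
$$R_{\rm sp}(f_S)\lesssim\frac{p(|S|+1)}{n_1}+\mathbb E\|\Sigma(x)-A(x)\|_F^2.\tag{S9}$$
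Index the new point by $N=n_1+1$, write $\Sigma_i=\Sigma(x_i)$, and let $a_i$ be the truncated weights in (6). Since $\Sigma_N$ has spectrum in $[0,2]$, Weyl's inequality shows that $\Pi$ at most doubles the spectral error. Before $\Pi$ is applied, the error is
$$D_N-h\Sigma_N+\sum_{i<N}(a_i-H_{Ni})\Sigma_i+\sum_{i<N}a_i\xi_i,\qquad D_j=\sum_{i\le N}H_{ji}\Sigma_i-\Sigma_j.$$

We have $\sum_iH_{Ni}^2=h$, and $0<h\le1$ because of the intercept column. The second term has norm at most $2\sqrt h$. The third has norm at most $2\sum_iH_{Ni}^2/\sqrt{h/p}=2\sqrt{ph}$. Also $\nu_p(a)\le8K^2\sqrt{ph}$, so by (S5) the fourth term has conditional mean square $\lesssim ph$.

The points $x_1,\ldots,x_N$ are exchangeable. Hence $\mathbb Eh=\mathbb E\operatorname{tr}H/N\le(|S|+1)/N$. Moreover, the $D_j$ are entrywise least squares residuals, up to sign, so
$$\mathbb E\|D_N\|_F^2=\frac1N\mathbb E\sum_j\|D_j\|_F^2\le\frac1N\mathbb E\sum_j\|\Sigma(x_j)-A(x_j)\|_F^2.$$
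This proves (S9). The choice $S=[q]$, $A=B^*$ gives the bound $pq/n$.

*Step 2: a good subset.* We use Maurey's sampling argument. Let $\Lambda=\sum_{l\ge1}\|B_l^*\|_F\le4p$; the case $\Lambda=0$ is trivial. Draw $l_1,\ldots,l_k$ independently with probabilities $\|B_l^*\|_F/\Lambda$, and put
$$A(x)=B_0^*+\frac\Lambda k\sum_{j=1}^kx_{l_j}\frac{B^*_{l_j}}{\|B^*_{l_j}\|_F}.$$
For each $x$, this is unbiased for $\Sigma(x)$, with mean squared Frobenius error at most $\Lambda^2/k$. By (S9), there is a nonrandom set $S^*$ with $|S^*|\le k$ and
$$R_{\rm sp}(f_{S^*})\lesssim pk/n+p^2/k.$$

*Step 3: selection.* Every candidate has loss at most 4, so we may assume $\tau<1$. Then $n\ge2$, and at least $n/3$ observations remain for testing. Condition on the training sample, and put
$$f^*=f_{S^*},\qquad\epsilon^2=\mathbb E_x\|f^*-\Sigma\|^2,\qquad D_f^2=\mathbb E_x\|f-f^*\|^2.$$
For the pair $(f,f^*)$ we have $\mathbb E_x\gamma^2=D_f^2$, and
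$$\mathbb E\,\Gamma(f,f^*)=\tfrac12D_f^2+\mathbb E_x\{\gamma\,u^\top(f^*-\Sigma)u\}\ge\tfrac12D_f^2-D_f\epsilon.$$
Since $|\gamma|\le2$, each summand of $\Gamma(f,f^*)$ has $r$th absolute moment at most $r!\,C^rD_f^2$ for $r\ge2$, where $C$ depends only on $K$. By (F2), its average deviates from the mean by at most $D_f^2/4+Ct/n$ with probability at least $1-2e^{-t}$.

There are at most $(q+1)^k$ candidates. Take $t=k\log(q+1)+y$. With probability at least $1-2e^{-y}$, every candidate $f$ then satisfies
$$\Gamma(f,f^*)\ge\tfrac14D_f^2-D_f\epsilon-Ct/n\ge-\epsilon^2-Ct/n.$$
By antisymmetry of $\Gamma$ and the definition of the output $\widehat f$,
$$\Gamma(\widehat f,f^*)\le\max_f\Gamma(\widehat f,f)\le\max_f\Gamma(f^*,f)\le\epsilon^2+Ct/n.$$
The last two displays imply $D_{\widehat f}^2\lesssim\epsilon^2+t/n$. Integrating over $y$ and over the training sample,
$$R_{\rm sp}(\widehat f)\lesssim\frac{p^2}k+\frac{k\{p+\log(q+1)\}}n\lesssim p\tau.\qquad∎$$

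### S5 Proof of Theorem 1

**Upper bounds.** When $q\le e^p$ we have $d\le3p$. Thus $\tau$, $\sqrt p\,\tau$ and $p\tau$ have the order of $pq^*/n$ for $q^*=\sqrt{n/p}$, $\sqrt n$ and $\sqrt{np}$, respectively. In each case, use the best of the zero estimator, $f_{[q]}$, and the corresponding estimator of Theorem 2.

**Lower bounds.** We use the following version of Fano's method.

**Lemma S3.** *Let $G\subset\{\pm1\}^N$ contain at least a fraction $0.9$ of all sign vectors. Let $\omega$ be uniform on $G$, and let the data have law $Q_\omega$. If $\mathbb E\,\mathrm{KL}(Q_\omega\|Q)\le N/100$ for some law $Q$, then every estimator satisfies $\mathbb E\|\widehat\omega-\omega\|_2^2\ge N/4$.*

*Proof.* We may assume $\widehat\omega\in[-1,1]^N$. Compare the joint law of $\omega$ and the data with the product of the uniform law on $\{\pm1\}^N$ and $Q$. The divergence is at most $\log(10/9)+N/100\le N/8$. Under the product law, $\mathbb E\exp(\widehat\omega^\top\omega/2)\le e^{N/8}$. The Donsker–Varadhan inequality gives $\mathbb E\,\widehat\omega^\top\omega\le N/2$ under the joint law. Thus $\mathbb E\|\widehat\omega-\omega\|_1=N-\mathbb E\,\widehat\omega^\top\omega\ge N/2$, and Cauchy–Schwarz finishes the proof. ∎

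In both constructions the responses are Gaussian, with $\Sigma(x)=I/2+A(x)$ and $\|A\|_\square\le1/4$. The coefficients then lie in $\mathcal V$, and Assumption 1 holds. Let $Q$ be the law of the data when $A=0$. Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$,
$$\mathrm{KL}(Q_\omega\|Q)\le2n\,\mathbb E_x\|A(x)\|_F^2.\tag{S10}$$
Below, $c>0$ is a sufficiently small universal constant.

*Parts 1 and 2.* Fix $k\in[q]$. Let $A_l=\epsilon W_l$ for $l\in[k]$, with all other $A_l$ zero. Here the $W_l$ are symmetric sign matrices whose $N=kp(p+1)/2$ free entries form $\omega$.

Under uniform signs, $\|A(x)\|_F^2$ has mean at most $\epsilon^2kp^2$. Conditioning on $G$ increases this by a factor of at most $10/9$. By (S10), Lemma S3 applies whenever $\epsilon^2\le c/n$.

Given an estimator $\widehat\Sigma$, project the entries of $\widehat\Sigma(\cdot)-I/2$ in $L^2(P)$ onto the span of $x_0,\ldots,x_q$. Call the resulting coefficients $\widehat A_l$. By Assumption 2,
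$$\mathbb E_x\|\widehat\Sigma(x)-\Sigma(x)\|_F^2\ge\phi^{-1}\sum_l\|\widehat A_l-A_l\|_F^2.$$
Lemma S3 therefore bounds the maximal value of $R_F$ below by $kp\epsilon^2/(8\phi)$. It remains to choose $G$, $k$ and $\epsilon$.

For $\mathcal V$, fix signs $s$ and a unit vector $u$. Then $\sum_ls_lu^\top W_lu$ is a sum of independent signs whose squared coefficients total at most $2k$. Apply Hoeffding's inequality, with a union bound over $s$ and $u\in\mathcal N$. This gives $\|A\|_\square\le C\epsilon\sqrt{k(k+p)}$ on a set $G$ of probability at least $0.9$. Take
$$k=\min(q,\lceil\sqrt n\rceil),\qquad\epsilon^2=c\min\Big\{\frac1n,\frac1{k(k+p)}\Big\}.$$
Then $kp\epsilon^2\gtrsim\min(1,\,kp/n,\,p/k)\gtrsim\psi(\sqrt n)$. Since $R_{\rm sp}\ge R_F$, this also proves the lower bound in part 2.

For $\mathcal V_0$, the same argument for one matrix gives $\mathbb E\|W_l\|\le C\sqrt p$. By Markov's inequality, $\sum_l\|A_l\|\le C\epsilon k\sqrt p$ on a set $G$ of probability at least $0.9$. Take
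$$k=\min\big(q,\lceil\sqrt{n/p}\,\rceil\big),\qquad\epsilon^2=c\min\Big\{\frac1n,\frac1{k^2p}\Big\}.$$
Then $\sum_l|A_l|\preceq I/4$, so the coefficients lie in $\mathcal V_0$. Moreover, $kp\epsilon^2\gtrsim\min(kp/n,\,1/k)\gtrsim\psi(\sqrt{n/p})$.

*Part 3.* For nonnegative integers $l$ and $i$ with binary digits $l_a$ and $i_a$, let $\chi_l(i)=(-1)^{\sum_al_ai_a}$. Choose $b$ with $2^b>q$, and let $\beta$ be uniform on $\{0,\ldots,2^b-1\}$. Let $P_q$ be the law of $(\chi_l(\beta))_{l\in[q]}$. Its coordinates are pairwise independent uniform signs.

Let $m$ be the largest power of two not exceeding $\min(q+1,\sqrt{np})$. For $l<m$ we have $x_l=\chi_l(\iota)$, where $\iota=\beta\bmod m$ is uniform on $\{0,\ldots,m-1\}$. The matrix $(\chi_l(i))_{l,i<m}$ has orthogonal rows and columns.

Let $\omega$ consist of $m$ vectors $\omega_i\in\{\pm1\}^p$, so that $N=mp$. Put $j(i)=1+(i\bmod p)$, and let $e_j$ now denote the standard basis of $\mathbb R^p$. Define
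$$M_i=\frac\theta{\sqrt p}\big(e_{j(i)}\omega_i^\top+\omega_ie_{j(i)}^\top\big),\qquad A_l=\frac1m\sum_{i<m}\chi_l(i)M_i\quad(0\le l<m),$$
with $A_l=0$ for $l\ge m$. Then $A(x)=M_\iota$ almost surely.

Let $\Omega_j$ be the matrix with rows $\omega_i^\top$ for which $j(i)=j$. By Cauchy–Schwarz and Parseval's identity, for every unit $u$,
$$\Big(\sum_l|u^\top A_lu|\Big)^2\le\sum_i(u^\top M_iu)^2=\frac{4\theta^2}p\sum_ju_j^2\|\Omega_ju\|_2^2\le\frac{4\theta^2}p\max_j\|\Omega_j\|^2.$$
Each $\Omega_j$ has at most $\lceil m/p\rceil$ rows. By (F1) and a union bound over $j$, we have $\max_j\|\Omega_j\|^2\le C(m/p+p)$ on a set $G$ of probability at least $0.9$. On this set,
$$\|A\|_\square^2\le C\theta^2(1+m/p^2).$$
Also $\|M_i\|_F^2\le4\theta^2$, so the divergence in (S10) is at most $8n\theta^2$. The choice
$$\theta^2=c\min\{1,\ p^2/m,\ mp/n\}$$
therefore ensures both $\|A\|_\square\le1/4$ and the hypothesis of Lemma S3.

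Given $\widehat\Sigma$, put $\widehat M_i=\mathbb E_x\{\widehat\Sigma(x)\mid\iota=i\}-I/2$. The vector $M_ie_{j(i)}$ equals $\theta\omega_i/\sqrt p$, with coordinate $j(i)$ doubled. Undoing these scalings on $\widehat M_ie_{j(i)}$ defines an estimator $\widehat\omega_i$. By Jensen's inequality,
$$\mathbb E_x\|\widehat\Sigma(x)-\Sigma(x)\|^2\ge\frac1m\sum_i\|(\widehat M_i-M_i)e_{j(i)}\|_2^2\ge\frac{\theta^2}{mp}\|\widehat\omega-\omega\|_2^2.$$
Lemma S3 gives $\mathcal R_{\rm sp}(\mathcal V,P_q)\ge\theta^2/4$. Finally, $\tfrac12\min(q,\sqrt{np})\le m\le\sqrt{np}$, so $\theta^2\gtrsim\psi(\sqrt{np})$. ∎
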